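# Fast Queuing Policies with an Approximate Target Distribution: Near-Optimal Relaxations under Flow-Convex Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Finding the fastest mixing reversible chain on $n$ states whose stationary distribution is within Euclidean distance $\epsilon$ of a target $\pi^*$ is a non-convex problem. Nguyen-Huu, Duong, and Nguyen proposed a convex surrogate and stated an additive error bound of first order in $\epsilon$. We replace this bound with an arbitrarily small relative error in the spectral gap. We assume that the feasible stationary flows form a compact convex set with positive marginals, which covers the rate and Quality of Service (QoS) constraints used in their work. For tridiagonal queuing policies and every $\epsilon$, $O(n/\sqrt\eta)$ quasiconvex programs attain a fraction $1-\eta$ of the optimal gap. For general reversible chains and $\epsilon<\pi^*_{min}$, one such program loses at most a fraction $\rho=\epsilon^2/(\pi^*_{min}-\epsilon)$, and $2^{O(k)}$ further convex programs reduce the loss to $\rho/k$. Under the Gap Exponential Time Hypothesis, the exponential dependence on $k$ is necessary.**

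***Index Terms*—Queuing policy, fastest mixing Markov chain, convex relaxation, spectral gap, approximation scheme.**

## I. Introduction

When traffic changes, a network protocol should bring its queue back to a good operating regime quickly. Nguyen-Huu, Duong, and Nguyen [1] model a protocol as a Markov chain on queue lengths and encode the QoS requirements in a target stationary distribution. They observe that tolerating an error $\epsilon$ in this distribution can speed up convergence. The resulting design problem is non-convex, and their main result [1, Proposition 4] compares it with a convex surrogate. Its error term is additive, is of first order in $\epsilon$, grows with the number of states, and diverges as $\epsilon$ approaches the smallest target probability $\pi^*_{min}$. It can therefore far exceed the spectral gap being optimized.

Our approach has three components: (1) stationary flows as design variables; (2) a family of relaxations indexed by a vector, called the center; (3) methods for finding a good center without knowing the optimal chain.

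**Queuing Policy as Flow.** In the variables $Q_{ij}=\pi_iP_{ij}$, reversibility is linear and per-state rate constraints are convex. The only remaining non-convexity is the variance in the Rayleigh quotient.

**Center.** Replacing the variance by a second moment about a fixed center gives a tractable problem. Some center makes this replacement exact, and for a queue such a center can be placed on two adjacent queue lengths.

**Contribution:** Suppose that the feasible flows form a compact convex set with positive marginals (Assumption 1).

- For reversible chains with $\epsilon<\pi^*_{min}$, one program has relative error at most $\rho=\epsilon^2/(\pi^*_{min}-\epsilon)$. This is at most $\epsilon/2$ times the bound of [1]. With $2^{O(k)}$ programs the error is at most $\rho/k$ (Theorem 1).
- For tridiagonal policies, $O(n/\sqrt\eta)$ programs give relative error $\eta$ for every $\epsilon$ (Theorem 2). Bounded treewidth also admits an approximation scheme for every $\epsilon$ (Theorem 3).
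- Under the Gap Exponential Time Hypothesis (Gap-ETH), the exponent in Theorem 1 has the optimal order (Theorem 4).

The statement in [1] allows arbitrary convex constraints on $P$, whereas ours do not. We show that in this generality the bound of [1] can fail and even feasibility is NP-hard (Section IV-D). Our upper bounds count convex or quasiconvex programs and treat their solutions as exact.

## II. Related Work

**Fixed stationary distribution.** Boyd, Diaconis, and Xiao [2] showed that the fastest mixing reversible chain with a given stationary distribution solves a semidefinite program. Fill and Kahn [3] identified fastest birth-and-death chains in several settings. Recent work on Markov decision processes [4] also prescribes the target exactly.

**Approximate stationary distribution.** The closest work is [1], and we know of no later improvement of its approximation guarantee. Olesker-Taylor and Zanetti [5] construct, on every connected graph $G$ and for $0<\tau<1$, a chain with $\pi\ge(1-\tau)\pi^*$ and gap at least $\tau/(12\,\mathrm{diam}(G)^2)$. Their guarantee is in terms of the diameter, while ours are relative to the optimum of the given instance.

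**Techniques.** Flow variables go back to the linear programs for Markov decision processes [6]. Cheng, Diakonikolas, and Ge [7] index semidefinite programs by a guessed mean and use dual solutions to improve the guess. Algorithm 1 adapts this idea. Our dual solutions need not be close to rank one, so we branch over their leading eigenspaces and use an energy decrement as in [8]. Splitting a path according to the shape of an eigenfunction is classical; see [9]. Separators and treewidth appear in eigenvalue optimization with fixed vertex masses in [10]. Theorem 4 builds on the hardness of norm maximization over polytopes [11].

## III. Preliminaries

### A. Queuing Policies, Flows, and Spectral Gap

Let $\Omega=\{1,\dots,n\}$ with $n\ge2$, let $\pi^*>0$ be the target distribution, and let $\epsilon>0$. Write $D_\pi=\mathrm{diag}(\pi)$ and $A[f]=f^TAf$. A reversible matrix $P$ has eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$, and we set $\mu(P)=\max\{\lambda_2,-\lambda_n\}$. A queuing policy corresponds to a tridiagonal $P$.

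*Definition 1 (Flow and gap):* A flow is a symmetric nonnegative matrix $Q$ whose entries sum to one and whose marginal $\pi=Q\mathbf 1$ is positive. It represents the reversible chain $P=D_\pi^{-1}Q$. Its gap is $\gamma(Q)=1-\mu(P)$.

Put $L=D_\pi-Q$ and $V_\pi=D_\pi-\pi\pi^T$. Then

$$L[f]=\sum_{i<j}Q_{ij}(f_i-f_j)^2,\qquad V_\pi[f]=\sum_{i<j}\pi_i\pi_j(f_i-f_j)^2=\min_c\sum_i\pi_i(f_i-c)^2 .$$

By the Rayleigh characterizations of $\lambda_2$ and $\lambda_n$, for $\gamma\in[0,1]$,

$$\gamma(Q)\ge\gamma\iff L\succeq\gamma V_\pi\ \text{ and }\ Q+(1-\gamma)D_\pi\succeq0. \tag{1}$$

### B. The Design Problem and the Earlier Bound

We keep the problem numbering of [1].

**Problem 2 (P2).** Minimize $\mu(P)$ over stochastic matrices $P$ and distributions $\pi$, subject to $D_\pi P=P^TD_\pi$, $\|\pi-\pi^*\|_2\le\epsilon$, and the system constraints.

The surrogate (P3) of [1] minimizes $\|D_{\pi^*}^{1/2}PD_{\pi^*}^{-1/2}-\sqrt{\pi^*}\sqrt{\pi^*}^T\|_2$ over reversible $P$ satisfying the system constraints and $\|\pi^{*T}P-\pi^{*T}\|_2\le\delta$. Let $\mu_2,\mu_3$ be the two optimal values, and let $\Delta=\epsilon/\sqrt{\pi^*_{min}}$. Proposition 4 of [1] states that $|\mu_2-\mu_3|\le C$, where

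$$C=\frac{\Delta(2\sqrt{\pi^*_{min}}-\Delta)}{(\sqrt{\pi^*_{min}}-\Delta)^2}+\frac{(\sqrt{\pi^*_{max}}+2\Delta)\Delta^2}{(\pi^*_{min})^{3/2}}+n\Delta(2\sqrt{\pi^*_{max}}+3\Delta). \tag{2}$$

Its derivation requires $\epsilon<\pi^*_{min}$.

**Constraints on Queuing Policy.** Sections IV-A to IV-C use the following assumption.

*Assumption 1 (Flow-convex constraints):* The feasible solutions of (P2) correspond to a nonempty compact convex set $\mathcal Q$ of flows.

The following constraints, like the ball around $\pi^*$, are closed and convex in $Q$.

- Row $i$ of $P$ lies in a compact convex set $K_i$ of distributions. Equivalently, row $i$ of $Q$ lies in the cone generated by $K_i$. This covers zero patterns, rate bounds $\alpha\le P_{ij}\le\beta$, and the non-strict form of the realizability constraints [1, (20)].
- The marginal $\pi$ lies in a closed convex set, for example one given by bounds on delay moments.
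- An average cost $\sum_{i,j}\pi_iP_{ij}c_{ij}$ is at most a given budget.

The marginals are automatically positive if $\epsilon<\pi^*_{min}$, if $\pi$ has a positive floor, or if $P$ is tridiagonal with off-diagonal rates at least $\alpha>0$.

Let $Q^\circ$ be an optimal flow, let $\pi^\circ$ be its marginal, and let $\Gamma=\gamma(Q^\circ)=1-\mu_2$.

## IV. Near-Optimal Queuing Policies via Centered Relaxations

### A. Fast Mixing Matrix for a Given Center

*Definition 2 (Center):* A center is a vector $\nu\in\mathbf R^n$ with $\mathbf 1^T\nu=1$. Its entries may be negative. We define

$$B_\nu(\pi)=D_\pi-\pi\nu^T-\nu\pi^T+\nu\nu^T=V_\pi+(\pi-\nu)(\pi-\nu)^T. \tag{3}$$

Thus $B_\nu(\pi)[f]=\sum_i\pi_i(f_i-\nu^Tf)^2$, and $B_\nu(\pi)$ is affine in $Q$.

**Problem 4 (P4) - Centered relaxation.**

$$\text{Maximize}_{Q,\gamma}\ \ \gamma\qquad\text{Subject to}:\begin{cases}Q\in\mathcal Q,\quad 0\le\gamma\le1\\ L\succeq\gamma B_\nu(\pi)\\ Q+(1-\gamma)D_\pi\succeq0.\end{cases}$$

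For fixed $\gamma$, the last two constraints are linear matrix inequalities in $Q$. They hold at $\gamma=0$ and tighten as $\gamma$ grows, so (P4) is quasiconvex and can be solved by bisection. Denote its value by $g(\nu)$ and an optimal flow by $Q_\nu$.

*Proposition 1:* For every center $\nu$,

$$\frac{\Gamma}{1+\sum_i(\pi_i^\circ-\nu_i)^2/\pi_i^\circ}\le g(\nu)\le\gamma(Q_\nu)\le\Gamma .$$

*Proof:* See Appendix. ■

For example, under the constraint $\pi\ge(1-\tau)\pi^*$ of [5], the denominator at $\nu=\pi^*$ equals $\sum_i(\pi_i^*)^2/\pi_i^\circ\le1/(1-\tau)$. One program then attains a fraction $1-\tau$ of the best possible gap.

We now state the main result for general chains. Let $\kappa$ be any number such that $\pi^*\le\kappa\pi$ entrywise for all $Q\in\mathcal Q$, and put $\rho=\kappa\epsilon^2/\pi^*_{min}$. If $\epsilon<\pi^*_{min}$, we may take $\kappa=\pi^*_{min}/(\pi^*_{min}-\epsilon)$, which gives

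$$\rho=\frac{\epsilon^2}{\pi^*_{min}-\epsilon}. \tag{4}$$

*Theorem 1 (Reversible chains):* Under Assumption 1:

(a) $\gamma(Q_{\pi^*})\ge g(\pi^*)\ge\Gamma/(1+\rho)$.

(b) For every integer $k\ge1$, Algorithm 1 solves (P4) once and at most $2k\cdot81^{2k}$ convex programs. It returns a chain $\hat P$ that is feasible for (P2) and satisfies

$$0\le\mu(\hat P)-\mu_2\le(1-\mu_2)\,\frac{\rho}{k}. \tag{5}$$

*Proof:* See Appendix. ■

To compare with (2), let $r=\epsilon/\pi^*_{min}<1$. The first term of $C$ is $r(2-r)/(1-r)^2\ge2r/(1-r)$, so the value (4) satisfies $\rho\le\epsilon C/2$. Part (a) alone therefore replaces $C$ by at most $(1-\mu_2)\epsilon C/2$.

### B. Algorithmic Search for a Center

Let $H=\{f:\pi^{*T}f=0\}$, with inner product $\sum_i\pi_i^*f_if'_i$. Define

$$\mathcal Y=\{Y\succeq0:\ Y\pi^*=0,\ \mathrm{Tr}(YD_{\pi^*})=1\},\qquad \mathcal Q_\gamma=\{Q\in\mathcal Q:\ Q+(1-\gamma)D_\pi\succeq0\}.$$

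By the spectral theorem, every $Y\in\mathcal Y$ can be written as

$$Y=\sum_{j=1}^{n-1}y_jf^{(j)}f^{(j)T},\qquad y_1\ge\dots\ge y_{n-1}\ge0,\quad\sum_jy_j=1, \tag{6}$$

where the $f^{(j)}$ form an orthonormal basis of $H$. For nonempty $\mathcal Q_\gamma$, consider the convex program

$$v=\max_{Q\in\mathcal Q_\gamma}\ \min_{Y\in\mathcal Y}\ \mathrm{Tr}\big(Y(L-\gamma B_\nu(\pi))\big). \tag{7}$$

Both sets are compact and convex, and the objective is affine in each variable. The minimax theorem therefore gives a saddle point $(Q,Y)$. When $v<0$, the matrix $Y$ supplies directions in which to move the center.

**Algorithm 1** Dual-guided center search

1. Solve (P4) at $\nu=\pi^*$ and record $Q_{\pi^*}$. Set $\gamma_0=g(\pi^*)$, $h=\rho/(2k)$, and $s=\epsilon/\sqrt{2k\pi^*_{min}}$.
2. For $t=0,\dots,2k-1$, set $\gamma_t=\gamma_0(1+th)$. If $\mathcal Q_{\gamma_t}\ne\emptyset$, call Search$(\gamma_t,\pi^*,2k)$.
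3. Return the chain of the recorded flow with the largest gap.

*Procedure* Search$(\gamma,\nu,b)$:

1. Find a saddle point $(Q,Y)$ of (7) and record $Q$. If $v\ge0$, end this call.
2. Write $Y$ as in (6). For each integer $1\le m\le n-1$ with $m<b$, and each $w\in\mathbf Z^m$ with $\|w\|_1\le3m/2$, call

$$\text{Search}\Big(\gamma,\ \ \nu+sD_{\pi^*}\sum_{j\le m}w_jf^{(j)},\ \ b-\tfrac34m\Big).$$

### C. Fast Queuing Policies for Every Tolerance

For a queue, the centers can be listed in advance. Let $e_i$ be the $i$-th unit vector and put $\nu_{i,\theta}=(1-\theta)e_i+\theta e_{i+1}$. For an integer $M\ge1$, define

$$\Theta_M=\Big\{\frac{j^2}{2M^2},\ 1-\frac{j^2}{2M^2}:\ j=0,\dots,M\Big\}.$$

*Theorem 2 (Tridiagonal policies):* Suppose that Assumption 1 holds and all flows in $\mathcal Q$ are tridiagonal. Then, for every $\epsilon$,

$$1-\mu_2=\max_{1\le i<n}\ \max_{0\le\theta\le1}\ g(\nu_{i,\theta}).$$

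Moreover, solve (P4) at the $2M(n-1)+1$ centers $\nu_{i,\theta}$ with $\theta\in\Theta_M$. The best resulting chain $\hat P$ is feasible for (P2) and satisfies

$$0\le\mu(\hat P)-\mu_2\le(1-\mu_2)\,\frac{4}{M^2+4}. \tag{8}$$

*Proof:* See Appendix. ■

Neither the relative error nor the number of programs depends on $\epsilon$, $\pi^*$, or the rate bounds.

Batch arrivals and departures lead to banded matrices, which we treat through tree decompositions. A tree decomposition of a graph $G$ assigns a set of states, called a bag, to each node of a tree. Every state and every edge of $G$ lies in some bag, and the bags containing a given state form a subtree. If $P_{ij}=0$ for $|i-j|>w$, the bags can be the intervals of $w+1$ consecutive states.

*Theorem 3 (Bounded treewidth):* Suppose that Assumption 1 holds and that all off-diagonal transitions are confined to a graph $G$. Suppose we are given a tree decomposition of $G$ with at most $n$ bags, each of size at most $w+1$, and a lower bound $p>0$ on all feasible $\pi_i$. For $0<\eta<1/5$, put

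$$J=\Big\lceil\frac{\log(1/(\eta p))}{\log(1+\eta^2)}\Big\rceil .$$

Consider the centers supported on a bag with $\nu_i\propto(1+\eta^2)^{-j_i}$ on that bag, where $j_i\in\{0,\dots,J\}$. There are at most $n(J+1)^{w+1}$ of them. For every $\epsilon$, one of them satisfies $g(\nu)\ge(1-5\eta)\Gamma$.

*Proof:* See Appendix. ■

### D. Limits of Efficient Relaxations

*1) The dependence on $k$:* Gap-ETH [12], [13] asserts that there are constants $c,d,\xi>0$ for which the following task cannot be done in time $O(2^{cN})$. Given a 3-CNF formula with $N$ variables and at most $dN$ clauses, distinguish the case that it is satisfiable from the case that every assignment violates at least a fraction $\xi$ of the clauses.

*Theorem 4:* Assume Gap-ETH. No algorithm can return a feasible chain satisfying (5), with $\rho$ as in (4), in time $2^{o(k)}$ times a polynomial in the input length. This holds even when $\pi^*$ is uniform, $\epsilon\le\pi^*_{min}/2$, and $\mathcal Q$ is a polytope.

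*Proof:* See Appendix. ■

*2) Constraints that couple different rows:* Such constraints need not be convex in $Q$, and the bound (2) can fail for them. Take $n=2$, $\pi^*=(1/2,1/2)^T$, and $\epsilon<1/2$. Impose the convex constraint

$$(P_{12},P_{21})=(1-t)\big(\tfrac18,\tfrac18\big)+t\big(\tfrac{1+\epsilon}2,\tfrac{1-\epsilon}2\big),\qquad0\le t\le1.$$

The choice $t=1$ is feasible for (P2) and gives $\mu_2=0$. With $\alpha=1/8$ and $\beta=7/8$, Corollary 2 of [1] prescribes $\delta=2\epsilon\alpha^{9/2}/\sqrt\beta$. The constraint in (P3) becomes $t\epsilon/\sqrt2\le\delta$, so $t<10^{-3}$. The matrix in the objective of (P3) has eigenvalue $1-P_{12}-P_{21}=\frac34(1-t)$. Hence $\mu_3>0.74$, although $C\to0$ as $\epsilon\to0$. The argument in [1] compares the two objectives at a common $P$, but the feasible sets differ.

The next result shows that some restriction on the constraints is needed for any efficient method.

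*Proposition 2:* With arbitrary linear constraints on $P$, deciding whether (P2) is feasible is NP-hard, even for tridiagonal $P$ and $\epsilon\le\pi^*_{min}/2$.

*Proof:* See Appendix. ■

## V. Evaluation of the Performance Guarantees

We evaluate the formulas at $n=10$ and $\pi^*_{min}=0.01$, the queue size and probability floor used in [1, Section V]. The entries below are bounds, not simulation results. For $C$ we use $\pi^*_{max}\ge0.1$.

| $\epsilon$ | Additive error $C$ in (2) | Relative error $\rho$ in (4), one program |
|---|---|---|
| $10^{-4}$ | $>0.026$ | $<1.02\times10^{-6}$ |
| $10^{-3}$ | $>0.33$ | $<1.12\times10^{-4}$ |
| $5\times10^{-3}$ | $>4.4$ (vacuous) | $5\times10^{-3}$ |

For $\epsilon\ge0.01$, the derivation of (2) does not apply. Theorem 2 still does: with $M=20$, its 361 programs attain more than 99% of the optimal gap.

## VI. Conclusion

Under flow-convex constraints, the non-convex design problem of [1] can be approximated to any relative accuracy while meeting every constraint exactly. For tridiagonal policies it reduces to a one-parameter family of quasiconvex programs. For general reversible chains with $\epsilon<\pi^*_{min}$, one program has an error of second order in $\epsilon$. Reducing that error by a factor $k$ takes $2^{O(k)}$ programs, and under Gap-ETH exponential dependence on $k$ cannot be avoided.

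## Appendix

In the proofs of Proposition 1 and Theorems 1–3, unless another flow is specified, $L$, $D$, $V$, and $B_\nu$ refer to $Q^\circ$. We assume $\Gamma>0$, since the error bounds are otherwise trivial. By (1), $L\succeq\Gamma V$ and $Q^\circ\in\mathcal Q_\gamma$ for all $\gamma\le\Gamma$. Consequently,

$$0\le\gamma\le\Gamma\ \text{ and }\ L\succeq\gamma B_\nu\quad\Longrightarrow\quad g(\nu)\ge\gamma. \tag{9}$$

### Proposition 1

*Proof:* By (3), $B_\nu(\pi)\succeq V_\pi$ for every flow. Hence (1) gives $g(\nu)\le\gamma(Q_\nu)\le\Gamma$.

Let $z=\pi^\circ-\nu$ and $a=\sum_iz_i^2/\pi_i^\circ$. Since $\mathbf 1^Tz=0$, the Cauchy–Schwarz inequality gives

$$(z^Tf)^2=\Big(\sum_iz_i(f_i-\pi^{\circ T}f)\Big)^2\le aV[f].$$

Thus $B_\nu\preceq(1+a)V\preceq(1+a)L/\Gamma$, and (9) applies. ■

### Theorem 1

*Proof:* Part (a) follows from Proposition 1, because $\sum_i(\pi_i^\circ-\pi_i^*)^2/\pi_i^\circ\le\kappa\epsilon^2/\pi^*_{min}$. We prove (b) in three steps.

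**Step 1: Number of programs.** Choosing signs and absolute values separately, the number of $w\in\mathbf Z^m$ with $\|w\|_1\le3m/2$ is at most

$$2^m\binom{m+\lfloor3m/2\rfloor}{m}\le2^{7m/2}\le12^m.$$

The parameter $b$ stays positive and falls by at least $3/4$ at each recursive call, so the recursion is finite. We claim that a call with parameter $b$ solves at most $81^b$ programs in total. If $b\le1$, it solves one. If $b>1$, induction bounds the number by

$$1+\sum_{m\ge1}12^m\,81^{b-3m/4}=1+\tfrac45\,81^b\le81^b .$$

There are at most $2k$ initial calls, each with $b=2k$.

**Step 2: If $\gamma>0$ and $\gamma(1+h)\le\Gamma$, then Search$(\gamma,\pi^*,2k)$ records a flow of gap at least $\gamma$.**

Note that $Q^\circ\in\mathcal Q_\gamma$. Every generated $\nu$ is a center, because $\mathbf 1^TD_{\pi^*}f^{(j)}=0$.

Suppose that some call has $v\ge0$. For its recorded flow, the form $L-\gamma B_\nu(\pi)$ is nonnegative on $H$. This form is unchanged when a constant is added to its argument, so it is positive semidefinite. By (3) and (1), the recorded flow has gap at least $\gamma$.

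It remains to find such a call. Say that a call is *good* if $z=\pi^\circ-\nu$ satisfies $\sum_iz_i^2/\pi_i^*\le bs^2$. The initial call is good because $2ks^2=\epsilon^2/\pi^*_{min}$. Since the recursion is finite, it suffices to show that every good call with $v<0$ makes a good call.

For such a call, the saddle point property gives $\mathrm{Tr}(Y(L-\gamma B_\nu))\le v<0$ at $Q^\circ$. We have $L\succeq\gamma(1+h)V$ and $B_\nu=V+zz^T$. Also $V\succeq V_{\pi^*}/\kappa$, by the formula for the variance as a minimum. Therefore

$$z^TYz>h\,\mathrm{Tr}(YV)\ge\frac h\kappa\,\mathrm{Tr}(YV_{\pi^*})=\frac h\kappa=s^2 .$$

Put $x_j=z^Tf^{(j)}/s$, so that $\sum_jy_jx_j^2>1$. The vector $D_{\pi^*}^{-1}z$ lies in $H$, and Parseval's identity gives

$$\sum_jx_j^2=s^{-2}\sum_iz_i^2/\pi_i^*\le b. \tag{10}$$

Let $S_m=\sum_{j\le m}x_j^2$ and $y_n=0$. Summation by parts gives

$$\sum_{m=1}^{n-1}(y_m-y_{m+1})(S_m-m)=\sum_jy_jx_j^2-1>0.$$

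Hence $S_m>m$ for some $m$, and (10) implies $m<b$.

Let $x=(x_1,\dots,x_m)^T$ and $x'=x\sqrt{m/S_m}$, so that $\|x'\|_2^2=m$. Round each coordinate of $x'$ to a nearest integer to obtain $w$. Then $\|w\|_1\le\|x'\|_1+m/2\le3m/2$, and

$$2x'^Tw-\|w\|_2^2=\|x'\|_2^2-\|x'-w\|_2^2\ge\tfrac34m.$$

In particular $x'^Tw>0$. Thus $x^Tw\ge x'^Tw$, and $\|x-w\|_2^2\le\|x\|_2^2-3m/4$. The call indexed by $(m,w)$ replaces $x$ by $x-w$ and leaves the other coordinates in this basis unchanged. By (10), that call is good.

**Step 3: Choice of level.** If $\Gamma<\gamma_0(1+h)$, the flow $Q_{\pi^*}$ has gap at least $\Gamma/(1+h)$. Otherwise, let $t$ be the largest integer with $\gamma_t(1+h)\le\Gamma$. Part (a) gives $\Gamma\le(1+\rho)\gamma_0=\gamma_{2k}$, so $t\le2k-1$. Moreover,

$$\Gamma<\gamma_{t+1}(1+h)\le\gamma_t(1+h)^2,$$

and Step 2 supplies a flow of gap at least $\gamma_t$. In both cases the output has gap at least $\Gamma/(1+h)^2\ge(1-\rho/k)\Gamma$, which proves (5). ■

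### Theorem 2

*Proof:* Write $\pi=\pi^\circ$ and $c_l=Q^\circ_{l,l+1}$. All $c_l$ are positive because $\Gamma>0$. Let $\lambda\ge\Gamma$ be the minimum of $L[f]/V[f]$ over nonconstant $f$.

Replacing the increments of $f$ by their absolute values preserves $L[f]$ and does not decrease $V[f]$. So there is a nondecreasing minimizer $\phi$ with $\pi^T\phi=0$, and it satisfies $L\phi=\lambda D\phi$. For $l<n$, adding the first $l$ of these equations gives

$$c_l(\phi_{l+1}-\phi_l)=-\lambda\sum_{j\le l}\pi_j\phi_j>0.$$

The last inequality holds because $\phi$ is nondecreasing, nonconstant, and has mean zero. Hence $\phi$ is strictly increasing. Choose $i$ with $\phi_i\le0<\phi_{i+1}$, and put $\theta^\circ=-\phi_i/(\phi_{i+1}-\phi_i)\in[0,1)$.

Suppose first that $\theta^\circ>0$. For any vector $u$,

$$\lambda D[u]=\sum_l(L\phi)_l\frac{u_l^2}{\phi_l}=\sum_{l<n}c_l(\phi_{l+1}-\phi_l)\Big(\frac{u_{l+1}^2}{\phi_{l+1}}-\frac{u_l^2}{\phi_l}\Big). \tag{11}$$

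For $l\ne i$, the ratio $r=\phi_{l+1}/\phi_l$ is positive, and the $l$-th term is

$$c_l\big(u_l^2+u_{l+1}^2-ru_l^2-u_{l+1}^2/r\big)\le c_l(u_{l+1}-u_l)^2 .$$

The $i$-th term is $c_i\big(u_i^2/\theta^\circ+u_{i+1}^2/(1-\theta^\circ)\big)$.

Given $f$ and $\theta$, take $u=f-(\nu_{i,\theta}^Tf)\mathbf 1$. Then $u_i=-\theta(f_{i+1}-f_i)$ and $u_{i+1}=(1-\theta)(f_{i+1}-f_i)$. The $i$-th term becomes $c_i(f_{i+1}-f_i)^2$ multiplied by

$$\frac{\theta^2}{\theta^\circ}+\frac{(1-\theta)^2}{1-\theta^\circ}=1+\frac{(\theta-\theta^\circ)^2}{\theta^\circ(1-\theta^\circ)}.$$

Since $D[u]=B_{\nu_{i,\theta}}[f]$, we obtain

$$\lambda B_{\nu_{i,\theta}}\preceq\Big(1+\frac{(\theta-\theta^\circ)^2}{\theta^\circ(1-\theta^\circ)}\Big)L. \tag{12}$$

Taking $\theta=\theta^\circ$ in (12) and using (9) gives $g(\nu_{i,\theta^\circ})=\Gamma$.

For the grid, assume by symmetry that $\theta^\circ\le1/2$. Write $\theta^\circ=a^2/(2M^2)$ with $0<a\le M$, and take $\theta=\lfloor a\rfloor^2/(2M^2)$. Then

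$$0\le\theta^\circ-\theta\le\frac a{M^2},\qquad\theta^\circ(1-\theta^\circ)\ge\frac{a^2}{4M^2}.$$

The factor in (12) is thus at most $1+4/M^2$. Now (9) and Proposition 1 give (8).

Finally, suppose that $\theta^\circ=0$, so $\phi_i=0$. Take $\theta=0\in\Theta_M$ and $u=f-f_i\mathbf 1$. Identity (11) remains valid with $u_i^2/\phi_i$ read as zero. The terms for edges incident to $i$ equal $c_l(u_{l+1}-u_l)^2$, and the others are bounded as before. Thus $\lambda B_{e_i}\preceq L$ and $g(e_i)=\Gamma$. ■

### Theorem 3

*Proof:* Write $\pi=\pi^\circ$ and $\|f\|_\pi^2=D[f]$.

**Step 1: Choosing a bag.** Call a set of states *bad* if it supports a vector $f$ with $(L-\Gamma D)[f]<0$. The form $L-\Gamma D$ is nonnegative on the hyperplane $\pi^Tf=0$, so it is not negative definite on any two-dimensional subspace. Hence two disjoint sets with no edge between them cannot both be bad.

For adjacent tree nodes $a,b$, let $U_{ab}$ consist of the states that occur in a bag on the $b$ side of the tree edge but not in the bag of $a$. By the definition of a tree decomposition, the sets $U_{ab}$ for fixed $a$ partition the complement of the bag of $a$, with no edges between different parts. Likewise, $U_{ab}$ and $U_{ba}$ are disjoint and have no edge between them.

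Suppose that the complement of every bag is bad. The form is block diagonal over the parts, so each node $a$ can select a neighbor $b$ with $U_{ab}$ bad. A tree has fewer edges than nodes, so some edge is selected from both ends. This is a contradiction. Therefore some bag $S$ satisfies

$$L[f]\ge\Gamma\|f\|_\pi^2\quad\text{whenever }f\text{ vanishes on }S. \tag{13}$$

**Step 2: A center on $S$.** Let $\gamma=(1-\eta)\Gamma$ and $A=L-\gamma D$. By (13), $A[f]\ge\eta L[f]\ge\eta\Gamma\|f\|_\pi^2$ when $f$ vanishes on $S$. Thus $A[u]-2\gamma\pi^Tu$ has a unique minimizer $u$ among such vectors. Replacing $u$ by $|u|$ does not increase this objective, so $u\ge0$.

Optimality gives $(Au)_i=\gamma\pi_i$ for $i\notin S$. Hence

$$\eta L[u]\le A[u]=\gamma\pi^Tu\le\gamma\sqrt{L[u]/\Gamma}.$$

With $\psi=\mathbf 1+u$, it follows that

$$\sqrt{L[\psi]/\Gamma}\le\frac{1-\eta}\eta,\qquad\|\psi\|_\pi\le\frac1\eta. \tag{14}$$

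Put $\omega=-A\psi/\gamma$. Since $A\mathbf 1=-\gamma\pi$, the vector $\omega$ vanishes outside $S$. For $i\in S$,

$$\omega_i=\pi_i+\frac1\gamma\sum_jQ^\circ_{ij}u_j\ge\pi_i.$$

Also $\mathbf 1^T\omega=\pi^T\psi\in[1,1/\eta]$. So $\bar\nu=\omega/(\mathbf 1^T\omega)$ is a distribution on $S$ with $\eta p\le\bar\nu_i\le\omega_i$ for $i\in S$.

We have $A[\psi]=-\gamma\mathbf 1^T\omega<0$, and $\psi^TAf=0$ whenever $\bar\nu^Tf=0$. If such an $f$ had $A[f]<0$, then $A$ would be negative definite on the span of $\psi$ and $f$. This is impossible because $A$ is nonnegative on the hyperplane $\pi^Tf=0$. Applying this conclusion to $f-(\bar\nu^Tf)\mathbf 1$ for arbitrary $f$ gives

$$L\succeq\gamma B_{\bar\nu}. \tag{15}$$

**Step 3: Rounding.** Round each $\bar\nu_i$, $i\in S$, down to a power of $1+\eta^2$ and normalize. The result is a listed center $\nu$ with $|\nu_i-\bar\nu_i|\le\eta^2\bar\nu_i$.

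Take $f$ with $\pi^Tf=0$ and put $R=\sqrt{L[f]/\Gamma}$, so that $\|f\|_\pi\le R$. The Cauchy–Schwarz inequality, (14), and $L[|f|]\le L[f]$ give

$$\bar\nu^T|f|\le\omega^T|f|=\psi^TD|f|-\frac{\psi^TL|f|}\gamma\le\frac R\eta+\frac R\eta .$$

Thus $|(\nu-\bar\nu)^Tf|\le2\eta R$. By the triangle inequality and (15),

$$\sqrt{B_\nu[f]}\le\sqrt{B_{\bar\nu}[f]}+2\eta R\le(1+2\eta)\sqrt{L[f]/\gamma}.$$

Both sides are unchanged by adding a constant to $f$, so this holds for every $f$. Finally, (9) gives $g(\nu)\ge\Gamma(1-\eta)/(1+2\eta)^2\ge(1-5\eta)\Gamma$. ■

### Theorem 4

*Proof:* Take a formula with $N$ variables and $m\le dN$ clauses, each with three literal occurrences (repetitions allowed). For $x\in[-1,1]^N$, let $\ell(x)\in[-1,1]^{3m}$ list the values $\pm x_i$ of these occurrences. Require the three values in each clause to sum to at least $-1$.

Set $n=6m$, $\pi^*=\mathbf 1/n$, and $\epsilon^2=n^{-3}$. Then $\epsilon\le1/(2n)$ and $\rho\le2n\epsilon^2$. Let $\mathcal Q$ consist of all flows with $\mathrm{Tr}\,Q\ge3/4$ whose marginal is

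$$\pi=\pi^*+n^{-2}\big(\ell(x),-\ell(x)\big)$$

for some permitted $x$. These marginals lie in the $\epsilon$-ball, and

$$\|\pi\|_2^2=\frac1n+\epsilon^2\,\frac{\|\ell(x)\|_2^2}{3m}\le\frac12 .$$

The set $\mathcal Q$ is a polytope, and it is nonempty because $x=0$ is permitted.

Taking traces in $L\succeq\gamma(Q)V_\pi$ gives, for every $Q\in\mathcal Q$,

$$\gamma(Q)\le\frac1{4(1-\|\pi\|_2^2)}. \tag{16}$$

For each permitted $\pi$, equality holds for $Q=(1-\gamma)D_\pi+\gamma\pi\pi^T\in\mathcal Q$, where $\gamma$ is the right side of (16).

Put $a=1-1/n-\epsilon^2$ and $\zeta=8\xi\epsilon^2/27$, so that $a+\zeta\le1$. Run the supposed algorithm with $k=\lceil7n/\xi\rceil$, for which $\rho/k<\zeta$.

Suppose that every assignment violates at least $\xi m$ clauses. Round any permitted $x$ by its signs. In a violated clause all three values are nonpositive, so one lies in $[-1/3,0]$. Hence $\|\ell(x)\|_2^2\le3m-8\xi m/9$, and every feasible marginal has $1-\|\pi\|_2^2\ge a+\zeta$.

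If instead the formula is satisfiable, then $\Gamma=1/(4a)$. The output has gap greater than $(1-\zeta)/(4a)\ge1/(4(a+\zeta))$. By (16), its marginal has $1-\|\pi\|_2^2<a+\zeta$.

The output therefore distinguishes the two cases. Since $k=O(N)$, this takes time $2^{o(N)}$, contradicting Gap-ETH. ■

### Proposition 2

*Proof:* Take a 3-CNF formula with $N$ variables. Introduce $t_1,\dots,t_N\in[0,1]$, give the literals the values $t_j$ or $1-t_j$, and require each clause to have total value at least one. Set

$$\sigma=\frac1{16N},\qquad s=\frac\sigma{2000N},\qquad\epsilon=8s\sigma.$$

On the states $0,\dots,2N$, let $P$ be tridiagonal with

$$P_{2j-2,2j-1}=s(1+\sigma t_j),\quad P_{2j-1,2j-2}=\tfrac14,\quad P_{2j-1,2j}=\frac{1+\sigma-\sigma t_j}{4(1+\sigma)},\quad P_{2j,2j-1}=s.$$

Each $t_j$ is an affine function of an entry of $P$, so all these constraints are linear in $P$. Detailed balance gives

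$$\frac{\pi_{2j-1}}{\pi_{2j-2}}=4s(1+\sigma t_j),\qquad\frac{\pi_{2j}}{\pi_{2j-2}}=1+\frac{\sigma^2t_j(1-t_j)}{1+\sigma}.$$

Let $\pi^*$ be the stationary distribution at $t=0$. It has weight $1$ on even states and $4s$ on odd states, with normalizing constant $Z\in[N,4N]$. Thus $\pi^*_{min}\ge s/N=2\epsilon$.

A satisfying binary $t$ changes these weights by at most $4s\sigma N$ in total. Hence $\|\pi-\pi^*\|_2\le\|\pi-\pi^*\|_1\le8s\sigma N/Z\le\epsilon$, and (P2) is feasible.

Conversely, take a feasible solution. Then $\pi_{2j-2}\ge1/(8N)$ and $|\pi_{2j}-\pi_{2j-2}|\le2\epsilon$ for every $j$. If some $t_j$ were in $[1/4,3/4]$, we would have

$$\pi_{2j}-\pi_{2j-2}\ge\frac{3\sigma^2}{256N}>\frac{\sigma^2}{125N}=2\epsilon,$$

a contradiction. Every clause has a literal of value at least $1/3$, and this value must therefore exceed $3/4$. Rounding $t$ satisfies the formula. ■
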